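\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.23in]{geometry}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Connected components and Betti numbers\\ of AE solution sets with few constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AE solution set of an interval linear system with $m$ equations and $m'$ inequalities is a union of convex polyhedra, one for each orthant of the free variables. We ask how far this exponential dependence on the number of variables can be removed. We show that there are at most $2^{2m+m'}$ connected components. Given enough variables, this bound is attained for $m=0$, and within a factor of two for $m\geq1$. Each Betti number is also bounded independently of the number of variables. For fixed $m,m'$ and $N$ variables, the largest possible sum of the Betti numbers has order $N^{\lfloor 3m/2\rfloor+m'-1}$, up to a factor $\log N$ when $m$ is odd. Thus an equation weighs as two inequalities in the number of components, but as one and a half in the total topological complexity. As a by-product, an AE solution can be found in time exponential only in the number of constraints.
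\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Solution sets of interval linear systems are usually handled orthant by orthant, because they are convex in each orthant. This is classical for weak solutions \cite{Fie2006} and for AE solutions of equations \cite{Sha2002}. Hlad\'{i}k \cite{Hla2015} extended the decomposition to AE solutions of mixed systems of equations and inequalities, and derived from it a method for finding an AE solution.

The decomposition is exponential in the number of variables even when there are only a few constraints. Topological properties have been studied for square systems, for instance by Jansson \cite{Jan1997}, but we know of no bounds on the topology of AE solution sets in terms of the number of constraints. This paper gives such bounds, together with examples showing how far they can be lowered.

\paragraph*{Notation.}
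Interval matrices and vectors are printed in bold. The midpoint and the radius of $\iv{A}$ are $A_c$ and $A_\Delta$. Absolute values and inequalities are entrywise, and $A_{*j}$ is the $j$th column of $A$. We write $\beta_k(X)$ for the $k$th Betti number of $X$ over the rationals, so $\beta_0(X)$ counts the connected components. Further, $\beta(X):=\sum_k\beta_k(X)$ and $\chi(X):=\sum_k(-1)^k\beta_k(X)$.

We consider the interval system
\begin{align}\label{ils}
\iv{A}x+\iv{B}y=\iv{a},\quad \iv{C}x+\iv{D}y\leq\iv{b},\quad x\geq0
\end{align}
with $m$ equations, $m'$ inequalities, $x\in\R^n$ and $y\in\R^{n'}$. The conditions $x\geq0$ are not counted among the inequalities. Throughout,
$$
r:=2m+m'\geq1,\qquad N:=n+n'.
$$

\paragraph*{Solution concepts.}
Every interval in \eqref{ils} is declared either universal or existential. A pair $(x,y)$ is an \emph{AE solution} if each choice of values from the universal intervals can be completed by values from the existential intervals so that $(x,y)$ satisfies the resulting system. The set of AE solutions is denoted by $\Sigma$. If all intervals are existential, we speak of \emph{weak solutions}.

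Let the \emph{signed radius} $A_\delta$ be obtained from $A_\Delta$ by negating the entries that belong to universal intervals, and likewise for the other data. Every real matrix is a signed radius for a suitable choice of intervals and quantifiers.

\begin{theorem}[{\cite[Proposition~2]{Hla2015}}]\label{thmDesc}
The set $\Sigma$ is described by $x\geq0$ and
\begin{align*}
|A_cx+B_cy-a_c|&\leq A_\delta x+B_\delta|y|+a_\delta,\\
C_cx+D_cy-b_c&\leq C_\delta x+D_\delta|y|+b_\delta.
\end{align*}
\end{theorem}

We will specify examples directly in this form. Splitting each condition of the first kind in two gives a system of $r$ inequalities
\begin{align}\label{form}
Gx+Hy+K|y|+g\geq0,\quad x\geq0,
\end{align}
where
$$
G=\begin{pmatrix}A_\delta-A_c\\A_\delta+A_c\\C_\delta-C_c\end{pmatrix},\quad
H=\begin{pmatrix}-B_c\\B_c\\-D_c\end{pmatrix},\quad
K=\begin{pmatrix}B_\delta\\B_\delta\\D_\delta\end{pmatrix},\quad
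g=\begin{pmatrix}a_\delta+a_c\\a_\delta-a_c\\b_\delta+b_c\end{pmatrix}.
$$
Note that $G$ and $g$ can be arbitrary. Put $v_j^{\pm1}:=K_{*j}\pm H_{*j}$. For $s\in\{-1,0,1\}^{n'}$, let
$$
\Sigma_s:=\{(x,y)\in\Sigma;\ y=\diag(s)|y|\}.
$$
This is a convex polyhedron. In the nonnegative variables $x$ and $|y_j|$, $s_j\neq0$, it is given by
\begin{align}\label{orth}
Gx+\sum_{j:\,s_j\neq0}|y_j|\,v_j^{s_j}+g\geq0.
\end{align}
The decomposition in \cite[Proposition~3 and Corollary~1]{Hla2015} writes $\Sigma$ as the union of the $2^{n'}$ polyhedra $\Sigma_s$, $s\in\{\pm1\}^{n'}$. (We use the numbering of the arXiv version, where the exponent is printed as $m'$ while the proof gives $n'$.) For convex pieces, no improvement is possible.

\begin{example}
The single inequality $\sum_{j=1}^{n'}[-1,1]y_j\leq-n'$ with existential intervals has the solution set $\sum_j|y_j|\geq n'$. This set contains all points of $\{\pm1\}^{n'}$, but not the midpoint of any two of them. Hence it is not a union of fewer than $2^{n'}$ convex sets.
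\end{example}

\paragraph*{Goal.}
We show that the topology of $\Sigma$ is much simpler than the number of convex pieces suggests. Section~\ref{sComp} treats connected components and the number of orthants that must be searched. Section~\ref{sBetti} treats the Betti numbers and ends with our main result, Proposition~\ref{propMain}. Table~\ref{tab} lists the results for systems with one type of constraint.

\begin{table}[t]
\renewcommand\arraystretch{1.3}
\caption{Worst-case values. The first two rows allow any number of variables. The last row gives the order of growth in $N$ for a fixed number of constraints, up to a factor $\log N$ if $m$ is odd.\label{tab}}
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
 & $m$ equations & $m'$ inequalities\\
\midrule
components, weak solutions & $2^m$ & $2^{m'}$\\
components, AE solutions & between $\frac12 4^m$ and $4^m$ & $2^{m'}$\\
sum of Betti numbers, AE solutions & $N^{\lfloor3m/2\rfloor-1}$ & $N^{m'-1}$\\
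\bottomrule
\end{tabular}
\end{center}
\end{table}

The closest results we know concern sets defined by a few quadrics. Their Betti numbers are polynomial in the dimension by Barvinok \cite{Bar1997}, and Lerario \cite{Ler2016} obtained the exponent $k-1$ for an intersection of $k$ quadrics in projective space. If $n=0$ and $H=0$, then \eqref{form} is homeomorphic to a set defined by diagonal quadratic inequalities, and our exponent $m'-1$ parallels Lerario's. The exponent $\lfloor3m/2\rfloor$ comes from the interplay of $H$ and $K$ in interval equations. The techniques that we borrow are credited where they are used.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connected components}\label{sComp}

\subsection{Upper bound}

\begin{proposition}\label{propUp}
Every component of $\Sigma$ contains a point with at most $r$ nonzero entries in $y$, and
$$
\beta_0(\Sigma)\leq2^{2m+m'}.
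$$
For weak solutions, $\beta_0(\Sigma)\leq2^{m+m'}$.
\end{proposition}

\begin{proof}
Each component contains a nonempty $\Sigma_s$ with $s\in\{\pm1\}^{n'}$. After adding slack variables, \eqref{orth} consists of $r$ equations in nonnegative variables. A basic feasible solution has at most $r$ nonzero entries, which proves the first claim.

Such a point belongs to $\Sigma_s$ for at least a fraction $2^{-r}$ of all $s\in\{\pm1\}^{n'}$. No $\Sigma_s$ meets two components, since it is convex. Therefore there are at most $2^r$ components.

A weak solution solves some realization of \eqref{ils}. The solution set of this realization is a convex subset of $\Sigma$, and it contains a point with at most $m+m'$ nonzero entries. The same count now applies with $m+m'$ in place of $r$.
\end{proof}

\subsection{Attainment}

With an existential coefficient, both $[-1,1]y_j=1$ and $[-1,1]y_j\leq-1$ mean $|y_j|\geq1$. Using a separate variable in each constraint gives $2^{m+m'}$ components. So Proposition~\ref{propUp} is exact for weak solutions and for $m=0$.

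For equations, the base $4$ might seem to be an artifact of splitting each of them in two. In fact, mixing the quantifiers almost squares the number of components.

\begin{proposition}\label{propLow}
For all $m\geq1$ and $m'\geq0$, there is a system \eqref{ils} with $n=0$ and $n'=2^m+2m+m'-1$ such that $\beta_0(\Sigma)\geq2^{2m+m'-1}$.
\end{proposition}

\begin{proof}
Each inequality can double the number of components by means of a new variable, so it suffices to treat $m'=0$. Take free variables $u_1,\dots,u_m$, $w_1,\dots,w_{m-1}$, and $t_z$ for $z\in\{\pm1\}^m$. Use the abbreviations
$$
\rho_i:=u_i-\sum_z z_it_z,\qquad \tau:=\sum_z|t_z|.
$$
By Theorem~\ref{thmDesc}, the conditions
\begin{align*}
|\rho_i|&\leq|w_i|-1,\qquad i=1,\dots,m-1,\\
|\rho_m|&\leq\sum_{i=1}^m|u_i|-(m-1)\tau-\sum_{i=1}^{m-1}(|w_i|-1)-1
\end{align*}
describe the AE solutions of $m$ interval equations.

No $w_i$ vanishes on $\Sigma$. Adding up the conditions yields
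\begin{align}\label{sumRows}
\sum_{i=1}^m|u_i|\geq(m-1)\tau+\sum_{i=1}^m|\rho_i|+1.
\end{align}
On the other hand, $|u_i|\leq\tau+|\rho_i|$ for every $i$. If some $u_i$ were zero, summing these bounds over the other $m-1$ indices would contradict \eqref{sumRows}. Hence the signs of the $2m-1$ entries of $(u,w)$ are constant on each component.

Every sign pattern occurs. Given $z\in\{\pm1\}^m$ and $w\in\{\pm1\}^{m-1}$, put $u:=z$ and $t_z:=1$, and let the other entries of $t$ be zero. Then $\rho=0$, $\tau=1$, and all the conditions hold with equality.
\end{proof}

Any base below $4$ is reached with linearly many variables. Indeed, fix $\ell$, let $m$ be a multiple of $\ell$, and take $m/\ell$ independent copies of the example with $\ell$ equations. This system has $O(m)$ variables and at least $(2^{2-1/\ell})^m$ components.

\subsection{Complexity}

The method of \cite[Corollary~1]{Hla2015} inspects all $2^{n'}$ orthants. We now determine, almost exactly, which shorter lists can replace them. A set $\mathcal{S}\subseteq\{\pm1\}^{n'}$ is \emph{$t$-universal} if every sign pattern on every $t$ coordinates occurs in some member of $\mathcal{S}$.

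\begin{proposition}\label{propUniv}
Fix $m$, $m'$, $n$ and $n'\geq r$, and let $\mathcal{S}\subseteq\{\pm1\}^{n'}$.
\begin{enumerate}[(i)]
\item If $\mathcal{S}$ is $r$-universal, then every component of $\Sigma$ contains a nonempty $\Sigma_s$ with $s\in\mathcal{S}$.
\item Suppose that every system of this size with $\Sigma\neq\emptyset$ has $\Sigma_s\neq\emptyset$ for some $s\in\mathcal{S}$. Then $\mathcal{S}$ is $r$-universal if $m=0$, and $(r-2)$-universal if $m\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the first claim of Proposition~\ref{propUp}.

For (ii), let $J$ be a set of $r$, respectively $r-2$, coordinates. Since signs of variables can be reversed, it suffices to find a system with $\Sigma\neq\emptyset$ whose solutions all have $y_j>0$ for $j\in J$. For $m=0$, take $y_j\geq1$, $j\in J$. For $m\geq1$, let the first equation give
$$
\Big|\sum_{j\in J}y_j-|J|\Big|\leq|J|-\sum_{j\in J}|y_j|,
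$$
which forces $y_j\geq0$ on $J$. Split $J$ into $m-1$ pairs and $m'$ singletons. For a pair $\{i,j\}$, use an equation giving $|y_i-y_j|\leq|y_i|+|y_j|-2$, which now means $y_i,y_j\geq1$. For a singleton $\{j\}$, use the inequality $y_j\geq1$. The all-ones vector is a solution.
\end{proof}

Naor, Schulman and Srinivasan \cite{NSS1995} construct an $r$-universal set of size $2^rr^{O(\log r)}\log n'$ in time $2^rr^{O(\log r)}$ times a polynomial in $n'$. Solving \eqref{orth} for each of its members, or for all orthants if $n'<r$, gives the following.

\begin{corollary}
For rational data, one can decide whether \eqref{ils} has an AE solution, and list at least one point from every component of $\Sigma$, in time $2^rr^{O(\log r)}$ times a polynomial in the input size.
\end{corollary}

By Proposition~\ref{propLow}, the factor $2^r=4^m2^{m'}$ is unavoidable in the length of such an output. By Proposition~\ref{propUniv}(ii), a fixed list needs at least $2^{r-2}$ orthants even to find a single solution.

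%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Betti numbers}\label{sBetti}

\subsection{A cubical model}

Identify $s\in\{-1,0,1\}^{n'}$ with the face of the cube $Q:=[-1,1]^{n'}$ whose center is $s$. Its dimension is the number of zeros in $s$. Passing to a subface replaces zeros by signs, which enlarges $\Sigma_s$. Hence the faces $s$ with $\Sigma_s\neq\emptyset$ form a subcomplex $U$ of $Q$.

\begin{lemma}\label{lmmCube}
The sets $\Sigma$ and $U$ are homotopy equivalent.
\end{lemma}

\begin{proof}
Put $U_s:=\{u\in U;\ u=\diag(s)|u|\}$. If $u\in U_s$, then the smallest face of $Q$ containing $u$ lies in $U$ and contains the point $s$. Thus the face $s$ belongs to $U$, and the segment from $u$ to $s$ lies in $U_s$. Consequently, $U_s$ is nonempty exactly when $\Sigma_s$ is, and then it is star-shaped.

Cover $\Sigma$ by the sets $\Sigma_s$ and $U$ by the sets $U_s$, where $s\in\{\pm1\}^{n'}$. Corresponding intersections in the two covers are $\Sigma_{s'}$ and $U_{s'}$, where $s'$ keeps the common signs and is zero elsewhere. So the covers have the same nerve, and all their nonempty intersections are contractible. Both consist of subcomplexes of suitable triangulations, so the nerve theorem \cite[Theorem~10.6]{Bjo1995} applies.
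\end{proof}

We will twice meet a set of faces of the form $\Lambda=\Lambda_1\times\dots\times\Lambda_{n'}$, where each $\Lambda_j\subseteq\{-1,0,1\}$ is a singleton or contains $0$. Consider the chain complex spanned by $\Lambda$, with boundary terms outside $\Lambda$ omitted. It is the tensor product of the complexes of the $\Lambda_j$. The K\"unneth formula gives the following rule, valid for cochains as well.

\begin{quote}
\emph{Product rule.} If some $\Lambda_j$ has exactly two elements, the homology vanishes. Otherwise it is one-dimensional and lies in degree $|\{j;\ \Lambda_j=\{0\}\}|$.
\end{quote}

\subsection{A bound independent of the number of variables}

The next proof counts critical points in the manner of \cite{JRS2009} and then uses random sampling in the manner of Clarkson \cite{Cla1993}.

\begin{proposition}\label{propPoin}
For every $t\in(0,1)$,
$$
\sum_{k\geq0}\beta_k(\Sigma)\,t^k\leq\Big(\frac{2}{1-t}\Big)^{r}.
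$$
In particular, $\beta_k(\Sigma)\leq2^r(1+k/r)^r(1+r/k)^k$ for $k\geq1$.
\end{proposition}

\begin{proof}
Let $P$ be the polyhedron
$$
Gx+\sum_j\big(y_j^{+}v_j^{+1}+y_j^{-}v_j^{-1}\big)-w=-g,\qquad x,y^{+},y^{-},w\geq0.
$$
The set $\Sigma_s$ corresponds to the face $P_s$ on which $y_j^{+}=0$ unless $s_j=1$, and $y_j^{-}=0$ unless $s_j=-1$. A sufficiently small increase of $g$ keeps feasible systems \eqref{orth} feasible and, by the Farkas lemma, infeasible ones infeasible. So it does not change $U$. We may therefore assume that every vertex of $P$ has exactly $r$ positive entries.

Choose a cost vector with positive entries that takes distinct values at the vertices of $P$. For each face $s$ of $U$, the cost has a unique minimizer $\xi(s)$ on $P_s$, and it is a vertex of $P$. The minimum does not increase when $s$ is replaced by a subface. Ordering the faces by this minimum thus filters $U$ by subcomplexes, and each step adds one class $\{s;\ \xi(s)=\xi\}$.

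Fix a vertex $\xi$ with a nonempty class. Let $J$ be the set of $j$ for which $y_j^{+}$ or $y_j^{-}$ is positive at $\xi$, so that $|J|\leq r$. By nondegeneracy, $\xi(s)=\xi$ holds if and only if $s$ has the signs of $\xi$ on $J$ and every nonbasic variable allowed by $s$ has a nonnegative reduced cost. For the entries of $x$ and $w$ the last condition holds because the class is nonempty. Hence the class is a product $\Lambda$, in which $\Lambda_j$ is a single sign for $j\in J$, and $0\in\Lambda_j$ for $j\notin J$.

Call the class \emph{critical of index $k$} if no $\Lambda_j$ has exactly two elements and exactly $k$ of them equal $\{0\}$. By the product rule and the exact sequences of the filtration, $\beta_k(U)$ is at most the number of critical classes of index $k$.

Now draw the entries of $s$ independently, with $0$ having probability $t$ and each sign probability $(1-t)/2$. A critical class of index $k$ has probability
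$$
\Big(\frac{1-t}{2}\Big)^{|J|}t^k\geq\Big(\frac{1-t}{2}\Big)^{r}t^k.
$$
The classes are disjoint, so these probabilities sum to at most one. Together with Lemma~\ref{lmmCube}, this proves the first claim. For the second, take $t=k/(k+r)$.
\end{proof}

\subsection{Farkas certificates}

To determine the growth of $\beta(\Sigma)$, we pass to the space of Farkas multipliers. The following construction is a piecewise linear counterpart of the method used for quadrics by Agrachev and Lerario \cite{AgrLer2012}.

By the Farkas lemma, $\Sigma_s$ is empty if and only if there is $q\in\R^r$ with
$$
q\geq0,\quad \sum_iq_i=1,\quad q^TG\leq0,\quad q^Tg<0,\quad q^Tv_j^{s_j}\leq0\ \text{ whenever }s_j\neq0.
$$
Fix $\varepsilon>0$ such that each empty $\Sigma_s$ has a certificate with $q^Tg\leq-\varepsilon$, and put
\begin{align*}
T&:=\{q\geq0;\ \textstyle\sum_iq_i=1,\ q^TG\leq0,\ q^Tg\leq-\varepsilon\},\\
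T_s&:=\{q\in T;\ q^Tv_j^{s_j}\leq0\text{ whenever }s_j\neq0\}.
\end{align*}
Then $T_s\neq\emptyset$ if and only if $s$ is not a face of $U$.

The signs of the functions $q^Tv_j^{\pm1}$ divide the relatively open faces of $T$ into relatively open convex \emph{cells}. Define $\psi:=\prod_{j=1}^{n'}\psi_j$, where
$$
\psi_j(q):=\begin{cases}
1&\text{if }q^Tv_j^{+1}\leq0\text{ and }q^Tv_j^{-1}\leq0,\\
-1&\text{if }q^Tv_j^{+1}>0\text{ and }q^Tv_j^{-1}>0,\\
0&\text{otherwise}.
\end{cases}
$$
This function is constant on each cell. A cell $F$ is called \emph{pure} if $\psi(F)\neq0$.

\begin{lemma}\label{lmmDual}
The number of pure cells is at least $\beta(\Sigma)-1$. Moreover,
\begin{align}\label{euler}
1-\chi(\Sigma)=\sum_F(-1)^{\dim F}\psi(F).
\end{align}
\end{lemma}

\begin{proof}
Take the tensor product of the cellular cochain complex of $Q$ and the cellular chain complex of the subdivided $T$, and give $s\otimes F$ the degree $\dim s-\dim F$. Let $L$ be the span of those $s\otimes F$ for which $F\subseteq T_s$. The coboundary of $s$ replaces a sign by zero, which enlarges $T_s$. The boundary of $F$ stays in the closed set $T_s$. So $L$ is a subcomplex, and we compute its cohomology in two ways.

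First fix $s$. The cells in $T_s$ subdivide a convex polytope, which is nonempty exactly when $s$ is not a face of $U$. In that case their homology is one-dimensional and lies in dimension zero. Filtering by $\dim s$, we see that the augmentation map from $L$ to the relative cochain complex of $(Q,U)$ induces an isomorphism in cohomology. As $Q$ is contractible, the cohomology of $L$ has total dimension at least $\beta(U)-1$ and Euler characteristic $1-\chi(U)$.

Next fix $F$. The faces $s$ with $F\subseteq T_s$ form a product, in which $\Lambda_j$ consists of $0$ and the signs $\sigma$ such that $q^Tv_j^{\sigma}\leq0$ on $F$. By the product rule, its cohomology vanishes unless $F$ is pure. For a pure cell it is one-dimensional, in degree $|\{j;\ \psi_j(F)=-1\}|$. Filtering by $\dim F$, we see that the total dimension of the cohomology of $L$ is at most the number of pure cells, and that its Euler characteristic is the sum in \eqref{euler}. Lemma~\ref{lmmCube} completes the proof.
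\end{proof}

The cells lie in dimension $r-1$, so there can be of the order of $N^{r-1}$ of them. For $m\geq1$ far fewer are pure. The reason is that on a pure cell, $\psi_j$ is determined by the sign of $q^TK_{*j}$, and $K$ has only $m+m'$ distinct rows. We capture this in the following notion.

Fix $m$ and $r$. An \emph{$(N,p)$-configuration} in an affine space of dimension $m+p$ consists of
\begin{itemize}
\item $r+1$ affine inequalities that define a bounded set, and
\item for each $j=1,\dots,N$, two \emph{options}, each made of at most two affine inequalities, and an affine function $\varphi_j$ that is negative wherever the first option holds and positive wherever the second one holds.
\end{itemize}
All inequalities are nonstrict. The linear parts of the $\varphi_j$ must span a space of dimension at most $p$. We also require \emph{general position}: whenever some of the affine functions involved, including the $\varphi_j$, have a common zero, their linear parts are linearly independent.

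Selecting one option for each $j$ and adding the $r+1$ fixed inequalities defines a polytope. By general position, it is either empty or simple of dimension $m+p$. Let $f(N,p)$ be the largest possible total number of nonempty faces of these $2^N$ polytopes. We estimate it by the induction used for zones in hyperplane arrangements \cite{APS1993,ESS1993}, combined with Seidel's argument \cite{Sei1995} for the upper bound theorem.

\begin{lemma}\label{lmmZone}
For fixed $m$, $r$ and $p$, we have $f(N,p)=O(N^{p+\lfloor m/2\rfloor})$ if $m$ is even or $p=0$, and $f(N,p)=O(N^{p+\lfloor m/2\rfloor}\log N)$ otherwise.
\end{lemma}

\begin{proof}
Put $d:=m+p$, and let $f_c(N,p)$ be the corresponding maximum for faces of codimension $c$. With respect to a generic linear function, each vertex of a simple $d$-polytope has at least $d/2$ edges going up or at least $d/2$ going down. It is therefore the lowest or the highest vertex of a face of codimension at most $d/2$. Since each vertex lies in $2^d$ faces,
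$$
f(N,p)\leq2^{d+1}\sum_{c\leq d/2}f_c(N,p).
$$
So let $c\leq d/2$. A face of codimension $c$ is specified by a selection of options together with $c$ of its inequalities that are simultaneously tight at some point of the polytope.

We use induction on $p$. If $p=0$, all $\varphi_j$ are constant, so at most one selection gives a nonempty polytope. Hence $f_c(N,0)\leq\binom{2N+r+1}{c}=O(N^{\lfloor m/2\rfloor})$.

Let $p\geq1$ and $N>c$. For each face of codimension $c$, at least $N-c$ indices $j$ contribute none of its tight inequalities. Deleting such an index turns the face into a face $E$ of codimension $c$ in an $(N-1,p)$-configuration. For a given $j$, the same $E$ arises from at most two faces, one for each option. If it arises from two, then $\varphi_j$ takes both signs on $E$. In this case $E$ meets the hyperplane $\varphi_j=0$, and so it specifies a face of the configuration induced on that hyperplane by the other indices. The induced configuration is an $(N-1,p-1)$-configuration, because the restriction annihilates the nonzero linear part of $\varphi_j$ and preserves general position. Summing over $j$ gives
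$$
(N-c)f_c(N,p)\leq N\big(f_c(N-1,p)+f(N-1,p-1)\big).
$$
Divide by $(N-c)\binom{N}{c}=N\binom{N-1}{c}$ and iterate to obtain
\begin{align}\label{rec}
f_c(N,p)\leq\binom{N}{c}\Bigg(f_c(c,p)+\sum_{M=c}^{N-1}\frac{f(M,p-1)}{\binom{M}{c}}\Bigg).
\end{align}

Put $\gamma:=p+\lfloor m/2\rfloor$. By induction, the terms of the sum are $O(M^{\gamma-1-c})$, with an additional factor $\log M$ if $m$ is odd and $p\geq2$. If $c<\gamma$, then \eqref{rec} gives the claimed bound. Since $c\leq\lfloor(m+p)/2\rfloor$, the only other case is $c=\gamma$ with $m$ odd and $p=1$. There the terms are $O(1/M)$, and we get $O(N^\gamma\log N)$.
\end{proof}

\subsection{The sum of the Betti numbers}

\begin{proposition}\label{propMain}
Fix $m$ and $m'$, not both zero, and put
$$
\gamma:=\lfloor3m/2\rfloor+m'-1.
$$
The maximum of $\beta(\Sigma)$ over all systems \eqref{ils} with $N$ variables is $\Omega(N^\gamma)$. It is $O(N^\gamma)$ if $m$ is even, and $O(N^\gamma\log N)$ if $m$ is odd.
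\end{proposition}

\begin{proof}
Put $p:=m+m'-1$, so that $\gamma=p+\lfloor m/2\rfloor$ and $r-1=m+p$. Split $q=(q^1,q^2,q^3)$ according to the blocks of \eqref{form}, and introduce the coordinates
$$
\pi:=(q^1+q^2,\,q^3)\in\R^{m+m'},\qquad \lambda:=q^2-q^1\in\R^m.
$$
The condition $\sum_iq_i=1$ confines $\pi$ to the $p$-dimensional affine space $\sum_i\pi_i=1$. The condition $q\geq0$ becomes $\pi\geq0$ and $|\lambda_i|\leq\pi_i$ for $i\leq m$. The function $q^TK_{*j}$ depends on $\pi$ only.

\emph{Upper bound.} By Lemma~\ref{lmmDual}, it suffices to count the pure cells. Choose a point $q_F$ in each pure cell $F$, and let $\eta>0$ be smaller than all positive values $q_F^Tv_j^{\pm1}$. In the space $\sum_iq_i=1$, set up the following data.
\begin{itemize}
\item The fixed inequalities are $q\geq0$ and $q^Tg\leq-\varepsilon$.
\item For a variable $y_j$, the first option is $q^Tv_j^{\pm1}\leq0$, the second is $q^Tv_j^{\pm1}\geq\eta$, and $\varphi:=q^TK_{*j}-\eta/2$.
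\item For a variable $x_l$, the first option is $q^TG_{*l}\leq0$, the second is the false inequality $1\leq0$, and $\varphi:=-1$.
\end{itemize}
Since $K_{*j}=\frac12(v_j^{+1}+v_j^{-1})$, these data satisfy all requirements of an $(N,p)$-configuration except general position. Each $q_F$ lies in one of the polytopes. Two such points in the same polytope have different sets of tight inequalities, because they lie in different cells. So the number of pure cells is at most the total number of faces.

Now relax each inequality, and shift each $\varphi$, by a small generic constant. This establishes general position and preserves the other requirements. It does not decrease the number of faces of any polytope. Indeed, for small enough constants, every feasible basis of a relaxed polytope is feasible for the original one, so the new normal fan refines the old one. Hence $\beta(\Sigma)\leq1+f(N,p)$, and Lemma~\ref{lmmZone} applies.

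\emph{Lower bound.} The case $\gamma=0$ is trivial. Otherwise we design $T$ and $\psi$ so that the sum in \eqref{euler} is large. Take $D_c=0$, $g=(-1,\dots,-1)^T$ and $\varepsilon=1$. By choosing a column of $G$, we can impose an arbitrary affine inequality on $T$. By choosing columns of $B_\delta$, $D_\delta$ and $B_c$, we can obtain
$$
q^Tv_j^{\pm1}=\kappa_j(\pi)\pm h_j(\lambda)
$$
for an arbitrary affine function $\kappa_j$ and an arbitrary linear function $h_j$.

Let $\nu\geq2$. Choose affine coordinates $\theta_1,\dots,\theta_p$ for $\pi$ such that $\pi>0$ on the box $[0,2\nu+1]^p$. Let $W\subset\R^2$ be an open convex $2\nu$-gon symmetric about the origin, and write it as $W=\{\mu;\ |c_l^T\mu|<1,\ l=1,\dots,\nu\}$. Let $Z$ be the convex hull of the midpoints of its edges. Group the entries of $\lambda$ into pairs $\mu_1,\dots,\mu_{\lfloor m/2\rfloor}\in\R^2$. Using $O(\nu)$ nonnegative variables, impose
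$$
\theta\in[0,2\nu+1]^p,\qquad \mu_i\in Z\ \text{ for all }i,\qquad \lambda_m=0\ \text{ if $m$ is odd}.
$$
If $W$ is small enough, these conditions imply $q\geq0$. Then $T$ is the product of $p$ segments and $\lfloor m/2\rfloor$ copies of $Z$.

We introduce two groups of free variables.
\begin{itemize}
\item For each $\theta_i$, take $2\nu$ variables with $h=0$ and $\kappa=(-1)^l(l-\theta_i)$, $l=1,\dots,2\nu$. The number of positive values among these is $\nu+1$ on the $\nu$ open intervals $(1,2),(3,4),\dots,(2\nu-1,2\nu)$, and $\nu$ elsewhere. So their contribution to $\psi$ is $-(-1)^\nu$ on those intervals and $(-1)^\nu$ elsewhere.
\item For each $\mu_i$, take $\nu$ variables with $\kappa=1$ and $h=c_l^T\mu_i$, $l=1,\dots,\nu$. Their contribution to $\psi$ is $(-1)^\nu$ on $W$ and zero outside. So on $Z$ it equals $(-1)^\nu$, except at the $2\nu$ vertices, where it vanishes.
\end{itemize}

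The sum in \eqref{euler} is the integral of $\psi$ with respect to the Euler characteristic \cite{Vir1988}. This integral does not depend on the subdivision. It is linear in the integrand, multiplicative on products, and assigns $1$ to a nonempty convex polytope and $-1$ to an open interval. Thus each $\theta_i$ contributes the factor $(-1)^\nu(1+2\nu)$, and each $\mu_i$ the factor $(-1)^\nu(1-2\nu)$. We conclude that
$$
|1-\chi(\Sigma)|=(2\nu+1)^p(2\nu-1)^{\lfloor m/2\rfloor},
$$
and so $\beta(\Sigma)\geq|\chi(\Sigma)|\geq(2\nu-1)^\gamma-1$. The system has $O(\nu)$ variables. Adding variables with zero coefficients does not change the Betti numbers, so the bound $\Omega(N^\gamma)$ holds for all large $N$.
\end{proof}

\begin{example}
The AE solution set of two interval equations is described by four inequalities \eqref{form}. The worst-case sum of its Betti numbers has order $N^2$. This is the order for three interval inequalities, whereas two and four inequalities give $N$ and $N^3$.
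\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The $2^{n'}$ convex pieces of an AE solution set cannot be avoided in general, but its topology is governed by the number of constraints. We determined the maximum number of components exactly for inequalities, and within a factor of two when equations are present. For a fixed number of constraints, we also determined the exponent with which the sum of the Betti numbers grows. We did not settle the exact maximum number of components for $m\geq1$, nor whether the factor $\log N$ for odd $m$ is needed.

\end{document}
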